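# The Price of Verifiability in Sure Screening of Ultrahigh-dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation-based screening keeps the $d$ variables most correlated with the response. Taking $d$ much larger than the sparsity $k$ should let weaker active variables survive. This paper asks how much of that benefit can be certified efficiently from the design matrix. Let $\rho_d$ be the minimum-to-signal ratio above which every $k$-sparse signal survives screening to size $d$. The screening condition of Ahmed and Bajwa, with parameter $b$, gives $\rho_d\le 2b$. First, we observe that for incoherent designs $\rho_d$ lies essentially between $b$ and $2b$ for every $d$. Second, we give a deterministic algorithm that certifies $\rho_d$ to within $\epsilon b$, with a small slack in $d$, in time $p^{O_\epsilon(\log(2p/d))}$ for $p$ variables. Third, we show under the Gap Exponential Time Hypothesis that no polynomial-time test distinguishes designs with $\rho_d\le(1+\epsilon)b$ from designs with $\rho_d\ge(2-\epsilon)b$. This holds for ultrahigh-dimensional designs that obey the coherence property. The factor two is therefore the exact price of polynomial-time verifiability. Under a strong planted clique hypothesis, the quasi-polynomial running time of our algorithm is also necessary.

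## I. Introduction

Consider the linear model $y=X\beta+\eta$ with $n$ observations and $p$ variables, at most $k$ of which are active. In the ultrahigh-dimensional setting, $\log p$ grows like a power of $n$ and even convex estimators are expensive. A standard remedy, due to Fan and Lv [2], is to compute $X^\top y$, keep the $d$ variables with the largest absolute correlations, and fit the model to those. The screening is called *sure* if it loses no active variable.

Ahmed and Bajwa [1] studied this procedure for arbitrary designs, with an emphasis on conditions that can be checked in polynomial time. Their basic guarantee requires the ratio $\beta_{\min}/\|\beta\|_2$ to exceed $2b$ plus a noise term, where $b$ measures interference among the columns of $X$. That hypothesis, however, already ranks every active variable above every inactive one, so $d=k$ would suffice. It makes no use of the reason to screen rather than select, namely that a longer list should tolerate weaker signals.

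This raises the question studied here: *how much of the advantage of screening over selection can an efficiently verifiable condition detect?*

### A. Relationship to Prior Work

The case $d=k$ is well understood. Genovese et al. [3] studied the cancellations that defeat marginal regression. Wang, Leng and Dunson [4] showed that restricted diagonal dominance is necessary and sufficient for a linear screener to rank all active variables first, with correct signs, over a class of signals. Kazemitabar, Amini and Talwalkar [5] also studied exact support recovery by marginal regression. The coherence conditions in [1] originate in work on exact selection [6]. To our knowledge, no earlier work gives a nearly necessary verifiable condition for $d\gg k$, or studies the complexity of one.

Certification is known to be hard for the restricted isometry and nullspace properties [7]–[9]. Those properties concern all submatrices of a given size and do not determine how marginal correlations are ranked. Screening turns out to have an exact constant-factor threshold of approximability, together with a quasi-polynomial approximation scheme.

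Several of our tools are borrowed. The algorithm combines Maurey's sampling argument, in the algorithmic form of [10], [11], with the exhaustive sampling and randomized rounding scheme of [12]. The reduction from satisfiability is an unbalanced variant of Manurangsi's construction for densest subgraphs [13], with subsampling as in [14]. Making one side exponentially smaller than the other is what lets us reach ultrahigh dimensions. The use of planted cliques to rule out certification follows [9].

### B. Our Contributions

We measure the quality of a design by its critical ratio $\rho_d$, defined in Sec. II. An elementary argument shows that $2b$ can be computed in polynomial time and, for incoherent designs, exceeds $\rho_d$ by a factor of at most $2+o(1)$ (Theorem 1).

Our first main result is a verifiable condition that is sufficient for sure screening and nearly necessary (Theorem 2). Checking it takes polynomial time when a constant fraction of the variables is kept, and quasi-polynomial time in general.

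Our second main result is that, under the Gap Exponential Time Hypothesis, the factor two cannot be improved in polynomial time (Theorem 3). This holds in the regime of [1], where $\log p$ is a power of $n$ and $d=\lceil n/\log p\rceil$. A planted clique hypothesis further gives a time lower bound that matches Theorem 2 (Theorem 4).

### C. Notation and Organization

We write $[[q]]=\{1,\dots,q\}$ and $x_+=\max(x,0)$. The $l$-th standard basis vector is $e_l$, and $A_l$ is the $l$-th column of a matrix $A$. Logarithms are natural. A nonzero vector is *$k$-sparse* if it has at most $k$ nonzero entries. Algorithms receive rational matrices, and running times omit factors polynomial in the input length.

Sec. II formulates the problem, and Sec. III treats the screening condition. Sec. IV presents the algorithm, Sec. V the lower bounds, and Sec. VI concludes. Lemmas are proved in the appendices.

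## II. Problem Formulation

Let $X\in\mathbb R^{n\times p}$ have unit-norm columns, and fix $2\le k<p$. Put $G=X^\top X$ and $H=G-I$. The worst-case and average coherences are
$$\mu=\max_{j,l}|H_{jl}|,\qquad \nu=\frac1{p-1}\max_j\Big|\sum_lH_{jl}\Big|.$$
For $\beta$ with support $\mathcal S$, let $\beta_{\min}=\min_{i\in\mathcal S}|\beta_i|$, and let $w=G\beta$ be the vector of noiseless marginal correlations. Following [1], the *minimum-to-signal ratio* and the *minimum model size* are
$$\mathrm{MSR}(\beta)=\frac{\beta_{\min}}{\|\beta\|_2},\qquad \mathrm{MMS}(\beta)=\Big|\Big\{j:|w_j|\ge\min_{i\in\mathcal S}|w_i|\Big\}\Big|.$$
The $d$ largest entries of $|w|$ cover $\mathcal S$, however ties are broken, exactly when $\mathrm{MMS}(\beta)\le d$.

**Definition 1 (Critical MSR).** For real $d$, and with $\sup\emptyset=0$, let
$$\rho_d=\sup\{\mathrm{MSR}(\beta):\beta\text{ is $k$-sparse and }\mathrm{MMS}(\beta)>d\}.$$

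Thus $\rho_d$ is nonincreasing in $d$. It is the best threshold in any guarantee of the form "screening to size $d$ is sure whenever the MSR exceeds $\rho$." The next lemma shows that it also governs the noisy model.

**Lemma 1.** *Let $\mu\le1/2$, let $\beta$ be $k$-sparse, and let $i\in\mathcal S$ and $0\le2\tau<\beta_{\min}$. Suppose more than $d$ indices $j$ are active or satisfy $|w_j|\ge|w_i|-\tau$. Then*
$$\rho_d\ge\frac{\beta_{\min}-2\tau}{\|\beta\|_2+2\tau}.$$

The proof is in Appendix A. If $\eta\sim\mathcal N(0,\sigma^2I)$, then $\|X^\top\eta\|_\infty\le2\sigma\sqrt{\log p}$ with probability at least $1-2/p$. Apply Lemma 1 with $\tau=4\sigma\sqrt{\log p}$. When $\mu\le1/2$, it shows that screening by $X^\top y$ is sure on this event whenever
$$\beta_{\min}>\rho_d\|\beta\|_2+16\sigma\sqrt{\log p}.\tag{1}$$

A verifiable condition therefore amounts to an algorithm that reads $(X,k,d)$ and outputs some $\widehat\rho\ge\rho_d$. We ask three questions. (i) How far below $\rho_k$ can $\rho_d$ lie? (ii) How long does it take to certify $\rho_d$ almost exactly? (iii) What can be certified in polynomial time?

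## III. The Uniform Screening Condition

The screening condition of [1] bounds $\|H\beta\|_\infty/\|\beta\|_2$ for the unknown $\beta$. A condition on the design alone must cover every $k$-sparse $\beta$.

**Definition 2 (Uniform screening parameter).** Let
$$b=\max_{\beta\ k\text{-sparse}}\frac{\|H\beta\|_\infty}{\|\beta\|_2}=\max_j\ \max_{|Z|=k}\Big(\sum_{l\in Z}H_{jl}^2\Big)^{1/2}.$$

The second expression follows from Cauchy–Schwarz. It is the $\ell_2$ cumulative coherence of [15], and it is computed by sorting the rows of $H$. Note that $\mu\le b\le\mu\sqrt k$.

**Theorem 1.** *For $k\le d\le p-1$ we have $\rho_d\le2b$. If moreover $b>0$ and $1/k+kb^2<1$, then*
$$b\sqrt{1-1/k-kb^2}\ \le\ \rho_d\ \le\ 2b.$$

### A. Discussion

The screening condition in [1] requires $kb^2<1$. When $k\to\infty$ and $kb^2\to0$, Theorem 1 says that an MSR above $2b$ permits exact selection, while an MSR slightly below $b$ does not permit the safe removal of even one variable. For such designs, screening gains at most a factor $2+o(1)$ over selection. Sec. V exhibits designs for which the gain is arbitrarily close to two.

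### B. Proof of Theorem 1

The upper bound is the usual thresholding argument. If $\beta_{\min}>2b\|\beta\|_2$, then $|w_i|>b\|\beta\|_2\ge|w_j|$ for every active $i$ and inactive $j$. Hence $\mathrm{MMS}(\beta)\le k$.

For the lower bound, let row $i$ of $H$ attain $b$. Form a vector $h$ from its $k-1$ entries of largest magnitude, discarding those of magnitude below $b^2$. Then $h_i=0$, and $a=\|h\|_2$ satisfies
$$b^2\ge a^2\ge b^2\big(1-1/k-(k-1)b^2\big)>0.$$
The vector $\beta=ae_i-h/a$ is $k$-sparse and has $w_i=0$, so $\mathrm{MMS}(\beta)=p$. The nonzero entries of $h/a$ have magnitude at least $b^2/a\ge a$. Therefore
$$\mathrm{MSR}(\beta)^2=\frac{a^2}{1+a^2}\ge a^2-b^4\ge b^2(1-1/k-kb^2).\qquad\blacksquare$$

## IV. A Nearly Necessary Verifiable Condition

### A. Main Result

**Theorem 2.** *For every $\epsilon\in(0,1)$ there are a constant $C_\epsilon$ and a deterministic algorithm with the following property. Given integers $k\le d<p$ and a design with $0<b\le1/2$, it runs in time $p^{C_\epsilon\log(2p/d)}$ and outputs a number $\widehat\rho$ with*
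$$\rho_d\ \le\ \widehat\rho\ \le\ \rho_{(1-\epsilon)d-k}+\epsilon b.$$

### B. Discussion

The first inequality makes $\widehat\rho$ a certificate, which can replace $\rho_d$ in (1). The second says that little is lost. Any guarantee that is true at size $d_0$ is certified, up to $\epsilon b$, at size $\lceil(d_0+k)/(1-\epsilon)\rceil$.

The exponent does not depend on $k$, although there are $\binom pk$ supports. Each halving of $d$ costs one more polynomial factor. The proof does not use the symmetry of $G$, so it applies to any linear screener $Wy$ for which $G=WX$ has unit diagonal.

### C. Proof of Theorem 2

We first outline the argument. The interference vector $H\beta$ can be guessed, on almost all coordinates, from a short list. A correct guess reveals which variables are false positives. Once these and the largest coefficients are fixed, the search for the other coefficients is a linear program, up to a small rounding error.

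In what follows, $\epsilon\in(0,1/2)$ is a rational accuracy parameter. If $b$ is irrational, any rational number in $[b,\min(2b,1/2)]$ can replace it, at the cost of halving $\epsilon$.

**Lemma 2.** *In time $p^{O(\epsilon^{-2}\log(p/(\epsilon d)))}$ one can construct a list $\mathcal L\subset\mathbb R^p$ with the following property. For every $k$-sparse unit vector $\beta$, some $\widehat u\in\mathcal L$ satisfies $|\widehat u_j-(H\beta)_j|\le\epsilon b$ for all but at most $\epsilon^2d$ indices $j$.*

The proof is in Appendix B. Put $T=\lceil8/\epsilon^3\rceil$ and $r=d-k+1$.

**Algorithm 1 (Test of a threshold $\rho\in(0,2b]$).**

1. Let $\mathcal V$ consist of the numbers $\pm(\rho+j\epsilon/p)$ and $\pm(\rho+j\epsilon b)$ for $j=0,\dots,\lceil2p/\epsilon\rceil$.
2. Enumerate all triples $(\widehat u,h,i)$ in which $\widehat u\in\mathcal L$, the vector $h$ has at most $\min(k,2T+1)$ nonzero entries, all from $\mathcal V$, and $i\in\operatorname{supp}h$.
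3. For each triple, let $R$ index the $r$ largest entries of $|\widehat u|$, and let $s_j\in\{\pm1\}$ be the sign of $\widehat u_j$. Let $k'=k-|\operatorname{supp}h|$ if this number is at least $T$, and let $k'=0$ otherwise.
4. Introduce variables $\theta_{lv}\ge0$ for $l\notin\operatorname{supp}h$ and $v\in\mathcal V$ with $v^2\le1/T$. Writing $\bar\beta=h+\sum_{l,v}\theta_{lv}\,v\,e_l$, impose
$$\sum_v\theta_{lv}\le1\ \text{ for all }l,\qquad\sum_{l,v}\theta_{lv}\le k',\qquad\|h\|_2^2+\sum_{l,v}\theta_{lv}v^2\le1,\tag{2}$$
$$\sum_{j\in R}\Big(|(G\bar\beta)_i|-s_j(H\bar\beta)_j-5\epsilon b\Big)_+\le4\epsilon^2db.\tag{3}$$
5. *Flag* $\rho$ if (2)–(3) is feasible for some triple.

With auxiliary variables, (2)–(3) is a linear program of polynomial size. The next two lemmas are proved in Appendices C and D.

**Lemma 3.** *If $\rho<\rho_d$, then $\rho$ is flagged.*

**Lemma 4.** *If $\rho$ is flagged, then $\rho\le\rho_{(1-5\epsilon)d-k}+42\epsilon b$.*

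*Proof of Theorem 2.* Test every multiple of $\epsilon b$ in $(0,2b]$. Let $\widehat\rho$ be $\epsilon b$ plus the largest flagged value, which we take to be zero if none is flagged.

If $\widehat\rho<\rho_d$, then $\widehat\rho<2b$ by Theorem 1. It would then have been tested and, by Lemma 3, flagged. This is impossible, so $\widehat\rho\ge\rho_d$. Lemma 4 gives $\widehat\rho\le\rho_{(1-5\epsilon)d-k}+43\epsilon b$.

The number of linear programs is $|\mathcal L|\,(p/\epsilon)^{O(T)}$. Rescaling $\epsilon$ completes the proof. $\blacksquare$

## V. Limits of Efficient Verification

### A. Main Results

**Definition 3 ($\epsilon$-verification).** Fix $\epsilon\in(0,1/3)$. The input is $(X,k,d)$ with $d\ge10k$, and it is promised to satisfy one of
$$\text{(F)}\quad\rho_{2d/3}\le(1+\epsilon)b,\qquad\qquad\text{(U)}\quad\rho_d\ge(2-\epsilon)b.$$
The task is to decide whether the design is favorable (F) or unfavorable (U).

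We call a family of inputs *regular* if the entries of $X$ are $\pm n^{-1/2}$, if $\nu<\mu/\sqrt n$, and if, as $p\to\infty$,
$$\mu=O\big(\sqrt{\log p/n}\big),\qquad\mu\sqrt{\log p}\to0,\qquad k\to\infty,\qquad kb^2\to0.$$
Such designs eventually obey the coherence property of [1], [6]. Their worst-case coherence is within a constant factor of that of a Gaussian matrix.

We use two hypotheses from complexity theory. Algorithms may be randomized, with error probability at most $1/3$.

**Gap-ETH** [14], [16], [17]. There are $\gamma,c_0>0$ such that no algorithm running in time $O(2^{c_0m})$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which at most $(1-\gamma)m$ clauses can be satisfied simultaneously.

**Strongish planted clique hypothesis** [18]. There is $a\in(0,1/2)$ such that no algorithm running in time $L^{o(\log L)}$ distinguishes the random graph $G(L,1/2)$ from the same graph with a clique planted on $\lceil L^a\rceil$ random vertices.

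**Theorem 3.** *Assume Gap-ETH. There is $c>0$ such that the following hold for every $\epsilon\in(0,1/3)$.*

*(i) On a regular family with $n^{1/7}\le\log p\le n^{1/6}$ and $d=\lceil n/\log p\rceil$, $\epsilon$-verification cannot be solved in time $p^{c(\log n)^{1/4}}$. This remains true if the model size in (U) is raised to $\exp(n^{1/7})$.*

*(ii) For every sufficiently large constant $K$, on a regular family with $d\ge p/K$, $\epsilon$-verification cannot be solved in time $p^{c(\log K)^{1/4}}$.*

**Theorem 4.** *Assume the strongish planted clique hypothesis. For every $\epsilon\in(0,1/3)$, on a regular family with $p\le n^{5/4}$ and $d=\lceil n/\log p\rceil$, $\epsilon$-verification cannot be solved in time $p^{o(\log p)}$.*

### B. Discussion

Suppose a polynomial-time algorithm always outputs a valid bound $\widehat\rho\ge\rho_d$. By Theorem 3, there are designs with $\rho_d\le(1+\epsilon)b$ on which it outputs $\widehat\rho\ge(2-\epsilon)b$. Otherwise, comparing $\widehat\rho$ with $(2-\epsilon)b$ would solve $\epsilon$-verification. On regular families, Theorem 1 gives $2b\le(2+o(1))\rho_d$. Hence, under Gap-ETH, **the uniform screening condition has the best worst-case approximation ratio of all polynomial-time verifiable conditions.**

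The designs we construct satisfy $\rho_k\ge(2-\epsilon)b$ in both cases. In case (F), screening therefore tolerates signals almost twice as weak as selection does. The lower bounds say that this advantage cannot be recognized efficiently.

Theorem 2, run with accuracy $1/5$, solves $\epsilon$-verification on regular families. Theorem 3(ii) thus shows that its exponent must grow with $p/d$. Theorem 4 shows that its worst-case time $p^{O(\log p)}$ is optimal up to the constant in the exponent. In the other direction, $\epsilon$-verification on regular families is not NP-hard unless NP has quasi-polynomial algorithms. This explains the use of hypotheses stronger than $\mathrm P\ne\mathrm{NP}$.

### C. Proofs of Theorems 3 and 4

The proofs have two stages. We first turn a $P\times N$ matrix into a design whose sample size is polynomial in $N$ and only logarithmic in $P$. We then construct matrices that are hard to analyze.

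Let $A\in\{-1,0,1\}^{P\times N}$, let $\epsilon\le1/10$ be a positive rational, and let $\kappa$ be an integer with $1/\epsilon\le\kappa\le N$.

- $A$ is *$(\kappa,r)$-diffuse* if, for every $(\kappa+1)$-sparse unit vector $z$, at most $r$ entries of $Az$ exceed $\epsilon\sqrt\kappa$ in magnitude.
- $A$ is *$(\kappa,r')$-planted* if it has an all-ones submatrix with $r'$ rows and $\kappa$ columns.

**Lemma 5.** *Put $p=N+P+2$, $k=\kappa+1$ and $\delta=\epsilon/N^2$. Let $n$ be the least perfect square with $n\ge8(\epsilon\delta)^{-2}\log p$. In randomized polynomial time one can construct $X\in\{\pm n^{-1/2}\}^{n\times p}$ such that the following hold with probability at least $1-p^{-2}-2pe^{-(p-1)/(2n)}$. The implied constants are absolute.*

*(a) $\mu\le2\delta$, $\nu<\mu/\sqrt n$ and $\rho_k\ge(2-O(\epsilon))b$.*

*(b) If $A$ is $(\kappa,r)$-diffuse, then $\rho_{2N+r+3}\le(1+O(\epsilon))b$.*

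*(c) If $A$ is $(\kappa,r')$-planted, then $\rho_{r'}\ge(2-O(\epsilon))b$.*

The proof is in Appendix E. For fixed $\epsilon$ we have $n=\Theta(N^4\log p)$ and $kb^2\le k^2\mu^2=O(N^{-2})$. The lemma therefore succeeds with probability tending to one, and yields a regular family, whenever
$$\kappa\to\infty,\qquad\log p=o(N^4),\qquad N^4\log^2p=o(p).\tag{4}$$
It maps diffuse matrices to (F) and planted matrices to (U), with accuracy $O(\epsilon)$, whenever
$$2N+r+3\le2d/3,\qquad10k\le d\le r'.\tag{5}$$
Since $\epsilon$ is arbitrary, the constant in $O(\epsilon)$ is immaterial.

**Lemma 6.** *Fix $\gamma,\lambda\in(0,1)$. There is $q_0$ such that the following holds. Given a 3-CNF formula with $m$ clauses, put $M=3m$, and let $q$ be an integer with $q_0\le q\le M^{1/7}$. Set*
$$\kappa=\lceil4M/\lambda\rceil,\qquad N=\big\lceil3\kappa(3/2)^{q^4}\big\rceil,\qquad Q=\big\lfloor e^{\gamma M/(20q^2)}\big\rfloor.$$
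*In randomized time polynomial in $PN$ one can construct $A\in\{0,1\}^{P\times N}$, where $M/(2q)\le\log P\le M/q$, such that with probability tending to one as $M\to\infty$:*

*(a) If the formula is satisfiable, then $A$ has an all-ones submatrix with $Q$ rows and $2\kappa$ columns.*

*(b) If at most $(1-\gamma)m$ clauses can be satisfied, then for every set of at most $\kappa+1$ columns, at most $N$ rows have $\lambda\kappa$ or more ones in those columns.*

The proof is in Appendix F.

*Proof of Theorem 3.* Apply Lemma 6 with $\lambda=\epsilon^2/2$. We use the fact that a $0/1$ vector with at most $t$ ones on the support of a unit vector $z$ has inner product at most $\sqrt t$ with $z$, in magnitude.

*Part (i).* Take $q=\lceil(\log M)^{1/4}\rceil$. The matrix $A$ is $(\kappa,Q)$-planted in case (a) and $(\kappa,N)$-diffuse in case (b). Apply Lemma 5. The parameters are
$$N=M^{1+\log(3/2)+o(1)},\qquad n=M^{5+4\log(3/2)+o(1)},\qquad\log p=\Theta(M/q),\qquad\log Q=M^{1-o(1)}.$$
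Since $6<5+4\log(3/2)<7$, for large $M$ we have $n^{1/7}\le\log p\le n^{1/6}$ and $Q\ge\exp(n^{1/7})$. Conditions (4) and (5) hold with $d=\lceil n/\log p\rceil=\Theta(N^4)$.

The reduction takes time $2^{o(m)}$. Also $p^{c(\log n)^{1/4}}=2^{O(cm)}$, with an absolute implied constant. For small $c$, an algorithm with this running time contradicts Gap-ETH.

*Part (ii).* Let $q$ be the largest integer with $2(3/2)^{q^4}\le K$. Let $A'$ be $A^\top$ with each row repeated $D=P^5$ times. It has $P$ columns and $ND$ rows. In case (a) it is $(Q,2\kappa D)$-planted.

In case (b), fix a set $Y$ of at most $Q+1$ rows of $A$. Any $\kappa$ columns of $A$ contain at most $N\kappa+(Q+1)\lambda\kappa$ ones within $Y$. For large $M$ this is less than $2\lambda Q\kappa$. Hence fewer than $\kappa$ columns have $2\lambda Q=\epsilon^2Q$ or more ones within $Y$, and $A'$ is $(Q,\kappa D)$-diffuse.

Apply Lemma 5 to $A'$ and take $d=2\kappa D$. Conditions (4) and (5) hold, with $P$ and $Q$ in the roles of $N$ and $\kappa$. For large $M$ we have $p/d\le2(3/2)^{q^4}\le K$ and $\log p\le6M/q$. The reduction takes time $2^{O(m/q)}$, and $p^{c(\log K)^{1/4}}=2^{O(cm)}$. For large $K$ and small $c$, this again contradicts Gap-ETH. $\blacksquare$

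*Proof of Theorem 4.* Fix two disjoint sets of $N=\lfloor L/2\rfloor$ vertices. Let $A^0\in\{\pm1\}^{N\times N}$ record the edges ($+1$) and non-edges ($-1$) between them. Put $\kappa=\lfloor L^a/3\rfloor$ and $r_0=\lceil\log^2N\rceil$. If a clique is planted, then with probability tending to one it has at least $\kappa$ vertices in each set. In that case $A^0$ is $(\kappa,\kappa)$-planted.

Suppose no clique is planted. If $A^0$ is not $(\kappa,r_0)$-diffuse, then some signed sum of $r_0$ rows has norm greater than $\epsilon r_0\sqrt\kappa$ on some $\kappa+1$ coordinates. For fixed rows, signs and coordinates, the entries $\xi$ of this sum are independent sums of $r_0$ random signs. They satisfy $\mathbb E\,e^{\xi^2/(4r_0)}\le\sqrt2$. By Markov's inequality and a union bound, the probability that $A^0$ is not diffuse is at most
$$(2N)^{r_0}N^{\kappa+1}2^{(\kappa+1)/2}e^{-\epsilon^2r_0\kappa/4}\to0.$$

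Repeat each row $D=\lceil N^{4-a/2}\rceil$ times and apply Lemma 5 with $r=Dr_0$ and $r'=D\kappa$. Then $p=\Theta(N^{5-a/2})$, which is at most $n^{5/4}$ for large $N$. Conditions (4) and (5) hold with $d=\lceil n/\log p\rceil=\Theta(N^4)$. Finally, $p^{o(\log p)}=L^{o(\log L)}$. $\blacksquare$

## VI. Conclusion

For incoherent designs, and with no prior on the signal, keeping more than $k$ variables lowers the required minimum-to-signal ratio by a factor of up to two. This gain can be certified almost exactly in time $p^{O_\epsilon(\log(2p/d))}$. Under Gap-ETH, no fixed part of it can always be certified in polynomial time.

Our upper and lower time bounds match for polynomially many variables and $d=\lceil n/\log p\rceil$, under the planted clique hypothesis. In the ultrahigh-dimensional regime, we have only located the optimal exponent between the orders $(\log n)^{1/4}$ and $\log p$. Our results do not address guarantees for randomly drawn supports.

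## Appendix A: Proof of Lemma 1

Change $\beta_i$ by $-\operatorname{sign}(w_i)\min(|w_i|,2\tau)$. The support is unchanged, and the new MSR is at least the stated ratio.

If $w_i$ becomes zero, the new MMS is $p>d$. Otherwise $|w_i|$ falls by $2\tau$, while every other $|w_j|$ falls by at most $2\tau\mu\le\tau$. Each index in the hypothesis is then active or has $|w_j|\ge|w_i|$. Each is counted by the MMS, which therefore exceeds $d$. $\blacksquare$

## Appendix B: Proof of Lemma 2

Call $0$ and the vectors $\pm2\omega H_l$, for $\omega,l\in[[p]]$, *atoms*. Put $t_1=\lceil16/\epsilon^2\rceil$, and let $t_2$ be the least odd integer with $t_2\ge8\log(p/(\epsilon^2d))$. Let $\mathcal L$ consist of all coordinatewise medians of $t_2$ averages of $t_1$ atoms each. Then $|\mathcal L|\le(2p^2+1)^{t_1t_2}$.

Given a $k$-sparse unit vector $\beta$, put $\omega_l=\min(\lceil1/|\beta_l|\rceil,p)$ for $l\in\mathcal S$. Define a random atom $\xi$ that equals $2\omega_l\operatorname{sign}(\beta_l)H_l$ with probability $|\beta_l|/(2\omega_l)$, and $0$ with the remaining probability. This is well defined, because $|\beta_l|/(2\omega_l)\le\beta_l^2/2+1/(2p)$. Since $\omega_l|\beta_l|\le2$,
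$$\mathbb E\,\xi=H\beta,\qquad\mathbb E\,\xi_j^2=\sum_{l\in\mathcal S}2\omega_l|\beta_l|H_{jl}^2\le4b^2.$$

By Chebyshev's inequality, an average of $t_1$ independent copies misses $(H\beta)_j$ by more than $\epsilon b$ with probability at most $1/4$. By Hoeffding's inequality, the median of $t_2$ independent averages does so with probability at most $e^{-t_2/8}\le\epsilon^2d/p$. The expected number of missed coordinates is at most $\epsilon^2d$, so some outcome has the required property. $\blacksquare$

## Appendix C: Proof of Lemma 3

Choose a $k$-sparse unit vector $\beta$ with $\beta_{\min}\ge\rho$ and $\mathrm{MMS}(\beta)>d$. Put $u=H\beta$, and let $i\in\mathcal S$ minimize $|w_i|$. At least $r\ge1$ inactive indices have $|u_j|\ge|w_i|$. In particular, $|w_i|\le b$ and $|\beta_i|\le2b$.

Take $\widehat u$ from Lemma 2. At least $r-\epsilon^2d$ indices have $|\widehat u_j|\ge|w_i|-\epsilon b$, so all but $\epsilon^2d$ members of $R$ do. Consequently, all but $2\epsilon^2d$ members of $R$ have $s_ju_j\ge|w_i|-2\epsilon b$. For the remaining members, $|w_i|-s_ju_j\le2b$. Thus
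$$\sum_{j\in R}\big(|w_i|-s_ju_j-2\epsilon b\big)_+\le4\epsilon^2db.$$

Round each nonzero entry of $\beta$ toward zero to the nearest point of $\mathcal V$, and call the result $\bar\beta$. Then $\|\bar\beta\|_2\le1$, $\|\bar\beta-\beta\|_2\le\epsilon$ and $|\bar\beta_i-\beta_i|\le\epsilon b$. Each $u_j$ changes by at most $\epsilon b$, and $w_i$ by at most $2\epsilon b$. Hence $\bar\beta$ satisfies (3).

If $|\mathcal S|\le2T+1$, take $h=\bar\beta$ and $\theta=0$. Otherwise let $h$ consist of entry $i$ and the $T$ entries of $\bar\beta$ of largest magnitude. At least $T$ nonzero entries remain, and each has square at most $1/T$. Set $\theta_{lv}=1$ when $\bar\beta_l=v$, and $\theta_{lv}=0$ otherwise. In both cases (2) holds. $\blacksquare$

## Appendix D: Proof of Lemma 4

Fix a feasible solution. By (3), all but $4\epsilon d$ members of $R$ satisfy
$$|(H\bar\beta)_j|\ge|(G\bar\beta)_i|-6\epsilon b.\tag{6}$$
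Let $\widetilde\beta$ agree with $h$ on $\operatorname{supp}h$. Independently for every other $l$, let $\widetilde\beta_l=v$ with probability $(1-\epsilon)\theta_{lv}$, and let $\widetilde\beta_l=0$ with the remaining probability.

The numbers $\sum_v\theta_{lv}$ lie in $[0,1]$ and sum to at most $k$. Hence $\sum_{l,v}\theta_{lv}H_{jl}^2\le b^2$ for every $j$. By Cauchy–Schwarz and (2), the mean of $(H\widetilde\beta)_j$ is within $\epsilon b$ of $(H\bar\beta)_j$. Its variance is at most $b^2/T$. Call $j$ *deviant* if $|(H\widetilde\beta)_j-(H\bar\beta)_j|>2\epsilon b$. This happens with probability at most $1/(\epsilon^2T)\le\epsilon/8$.

Each of the following events has probability at most $1/8$.

- The index $i$ is deviant.
- More than $\epsilon d$ members of $R$ are deviant. Here we use Markov's inequality and $r\le d$.
- More than $k'$ entries outside $\operatorname{supp}h$ are nonzero. This is impossible if $k'=0$. Otherwise $k'\ge T$, and the count has mean at most $(1-\epsilon)k'$ and variance at most $k'$.
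- $\|\widetilde\beta\|_2^2>1+\epsilon$. The left side has mean at most $1$ and variance at most $\sum\theta_{lv}v^4\le1/T$.

Fix an outcome that avoids all four. Then $\widetilde\beta$ is $k$-sparse, $\widetilde\beta_{\min}\ge\rho$ and $\|\widetilde\beta\|_2\le1+\epsilon$. By (6), at least $r-5\epsilon d>(1-5\epsilon)d-k$ indices satisfy
$$|(H\widetilde\beta)_j|\ge|(G\widetilde\beta)_i|-10\epsilon b.$$
For inactive $j$ the left side equals $|(G\widetilde\beta)_j|$.

If $\rho\le20\epsilon b$, there is nothing to prove. Otherwise Lemma 1 applies with $\tau=10\epsilon b$. Using $b\le1/2$ and $\rho\le2b$, it gives
$$\rho_{(1-5\epsilon)d-k}\ge\frac{\rho-20\epsilon b}{1+11\epsilon}\ge\rho-42\epsilon b.\qquad\blacksquare$$

## Appendix E: Proof of Lemma 5

**Step 1 (Construction).** Append two all-ones rows to $A$. Create a *source* variable for each column and a *decoy* variable for each row. Generate $n$ independent observations as follows. Give the sources independent uniform signs, and choose $l\in[[N]]$ uniformly. Independently for each decoy $j$, copy the sign of source $l$ with probability $\frac12(1+\epsilon A_{jl}/N)$, and take the opposite sign otherwise. Divide all entries by $\sqrt n$.

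The expected correlation of decoy $j$ with source $l$ is $\delta A_{jl}$. For two sources it is zero, and for two decoys its magnitude is at most $\epsilon^2/N^2=\epsilon\delta$. By Hoeffding's inequality, all correlations are within $\epsilon\delta$ of their means with probability at least $1-p^{-2}$. On this event, with $A$ including the appended rows,
$$H=\delta\begin{pmatrix}0&A^\top\\A&0\end{pmatrix}+E,\qquad\max_{j,l}|E_{jl}|\le2\epsilon\delta.$$
Thus $\mu\le(1+2\epsilon)\delta$. Put $b_0=\delta\sqrt\kappa$. An appended row gives $b\ge(1-2\epsilon)b_0$, and $b\le\mu\sqrt k$. Since $\kappa\ge1/\epsilon$, we obtain $b=(1+O(\epsilon))b_0$.

**Step 2 (Diffuse case).** Let $\beta$ be a $k$-sparse unit vector. Apart from at most $r+2$ exceptions, every decoy satisfies
$$|(H\beta)_j|\le\epsilon b_0+2\epsilon\delta\sqrt k\le4\epsilon b_0.$$
If $\beta_{\min}>b+4\epsilon b_0$, every active variable has $|w_i|>4\epsilon b_0$. Only active variables, sources and exceptional decoys then count toward the MMS. Hence $\mathrm{MMS}(\beta)\le k+N+r+2\le2N+r+3$, which proves (b).

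**Step 3 (Planted case).** Fix a set $Z$ of $\kappa$ sources and an appended decoy $i$. Let $\beta$ equal $\kappa^{-1/2}$ on $Z$, equal $-t$ at $i$ with $t=(2-5\epsilon)b_0$, and vanish elsewhere. Then
$$-(1-3\epsilon)b_0\le w_i\le-(1-7\epsilon)b_0.$$
Every other decoy whose row is all ones on $Z$ has
$$w_j\ge(1-2\epsilon)b_0-2\epsilon\delta t\ge(1-3\epsilon)b_0\ge|w_i|.$$
Since $t\le\min(\kappa^{-1/2},\epsilon)$, we have $\mathrm{MSR}(\beta)=t/\sqrt{1+t^2}\ge(2-O(\epsilon))b$.

The second appended decoy shows that $\mathrm{MMS}(\beta)>k$ for every $A$. If $A$ is planted, choosing $Z$ to be the planted columns gives $\mathrm{MMS}(\beta)>r'$. This proves (c) and the bound on $\rho_k$.

**Step 4 (Average coherence).** As in [19], multiply the columns of $X$ by independent uniform signs. This preserves $\mu$, $b$ and every $\rho_d$. Hoeffding's inequality and a union bound give $\Pr(\nu\ge\mu/\sqrt n)\le2pe^{-(p-1)/(2n)}$. $\blacksquare$

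## Appendix F: Proof of Lemma 6

Write each clause with three literals, repeating literals if necessary. Let $\Gamma$ be the graph on the $M$ literal occurrences in which two occurrences are adjacent if they share a clause or are complementary. Its independence number is the maximum number of simultaneously satisfiable clauses. Put
$$\ell=q^4,\qquad g=\lceil q^{5/2}\rceil,\qquad\zeta=\frac\gamma{100q},\qquad\pi_1=(1-1/q)^{2M/3},\qquad P=\big\lfloor\pi_1^{-1}e^{\gamma M/(10q^2)}\big\rfloor.$$
The bounds on $\log P$, and the estimates below, hold once $q_0$ is large enough in terms of $\gamma$ and $\lambda$.

Each of the $N$ columns is an independent uniform $\ell$-tuple of vertices. Each of the $P$ rows is an independent random vertex set $U$ that contains each vertex independently with probability $1/q$. An entry of $A$ is one exactly when $U$ spans no edge of $\Gamma$ and is disjoint from the tuple.

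**Part (a).** Let $I$ be an independent set of size $M/3$. The number of tuples avoiding $I$ is binomial with mean at least $3\kappa$. The number of rows with $U\subseteq I$ is binomial with mean $P\pi_1\ge e^{\gamma M/(10q^2)}-1$. By Chebyshev's inequality, these numbers are at least $2\kappa$ and $Q$ with probability tending to one. The corresponding submatrix is all ones.

**Part (b).** Now every independent set has at most $(1-\gamma)M/3$ vertices. Call a vertex set $B$ *small* if $|B|<(2/3-\zeta)M$, and *large* otherwise. Say that $B$ *traps* a tuple if the tuple has fewer than $g$ distinct vertices outside $B$.

**Step 1 (Small sets trap few columns).** Fix a small $B$ and reveal a tuple one entry at a time. Call an entry *stale* if it lies in $B$ or repeats an earlier entry. While fewer than $g$ non-stale entries have appeared, the next entry is stale with conditional probability at most $2/3-\zeta+g/M\le2/3-\zeta/2$. A trapped tuple has at least $\ell-g$ stale entries. The probability of being trapped is therefore at most
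$$\binom\ell g\Big(\frac23-\frac\zeta2\Big)^{\ell-g}\le\Big(\frac23\Big)^\ell\Big(\frac{3\ell}2\Big)^ge^{-3\zeta(\ell-g)/4}\le\frac\lambda{100}\Big(\frac23\Big)^\ell.$$
The last inequality holds because $g\log\ell=O(q^{5/2}\log q)$, whereas $\zeta\ell=\gamma q^3/100$.

The number of trapped columns is thus binomial with mean at most $\lambda\kappa/25$. It reaches $\lambda\kappa/2$ with probability at most $(2e/25)^{\lambda\kappa/2}\le2^{-2M}$. By a union bound, with probability at least $1-2^{-M}$ every small set traps fewer than $\lambda\kappa/2$ columns. Fix columns with this property.

**Step 2 (Large sets exclude most rows).** Let $B$ be large, and choose $B'\subseteq B$ of size $\lceil(2/3-\zeta)M\rceil\le2M/3$. The graph $\Gamma-B'$ has at least $M/3$ vertices. A maximal matching in it leaves an independent set uncovered, so the matching has at least $\gamma M/6$ edges. Hence
$$\Pr(U\cap B=\emptyset,\ U\text{ spans no edge})\le(1-1/q)^{(2/3-\zeta)M}(1-q^{-2})^{\gamma M/6}\le\pi_1e^{-\gamma M/(7q^2)}.\tag{7}$$
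Here we used $(1-1/q)^{-\zeta M}\le e^{2\zeta M/q}=e^{\gamma M/(50q^2)}$.

**Step 3 (Few rows are heavy).** Fix a nonempty set $Z$ of at most $\kappa+1$ columns. Call $U$ *heavy* if it spans no edge and is disjoint from at least $\lambda\kappa$ tuples of $Z$. Draw $t=\lceil M/g\rceil$ tuples from $Z$ independently and uniformly, and let $B$ be the union of their vertices.

Suppose $U$ is heavy. Call a draw *good* if it avoids $U$ and, when the union of the earlier draws is small, is not trapped by that union. By Step 1, each draw is good with conditional probability at least $\lambda/4$. If all $t$ draws are good, then $B$ avoids $U$. It is also large, since otherwise each draw would add $g$ vertices and we would have $|B|\ge tg\ge M$.

Averaging over $U$ and using (7) gives
$$\Pr(U\text{ is heavy})\,(\lambda/4)^t\le\pi_1e^{-\gamma M/(7q^2)}.$$
Since $t\le2Mq^{-5/2}$, it follows that $\Pr(U\text{ is heavy})\le\pi_1e^{-\gamma M/(10q^2)}\le1/P$.

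The probability that $N$ or more rows are heavy is therefore at most $\binom PNP^{-N}\le1/N!$. There are at most $2^N$ choices of $Z$, and $2^N/N!\to0$. $\blacksquare$
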